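# A Dichotomy for Finite-Dimensional Cancellative Theories of Uncertainty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the models of the valuation axioms of Cano, Delgado and Moral [1] that satisfy three further conditions. They contain deterministic links and probability distributions. A valuation on a frame with $n$ elements has a finite number $d(n)$ of free real parameters, on which the operations without evidence act continuously. Mixing with a common valuation can be cancelled. No linearity, smoothness or representation by set functions is assumed.

We prove that four properties of such a theory are equivalent: (i) $d(n)=o(2^n/\sqrt n)$; (ii) $d$ is a polynomial; (iii) the theory admits a form of Pearl's conditioning method; (iv) up to an encoding and a decoding, inference is ordinary sum-product propagation over a fixed finite-dimensional commutative algebra, with a fixed number of copies of each variable. The threshold in (i) is sharp.

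Under the same conditions, a theory that expresses total ignorance needs at least $2^n-2$ parameters. If it attains this minimum on all frames, its valuations are possibly signed mass assignments, with the Dempster–Shafer rules for functions and independent products.

KEYWORDS: ***valuation, local computation, conditioning, semiring, belief function, ignorance, cumulant***

## 1. INTRODUCTION

Cano, Delgado and Moral [1], building on Shenoy and Shafer [2], showed that Pearl's propagation algorithms [3] are valid in every theory of uncertainty that obeys six axioms. The pieces of information of such a theory are called valuations. The axioms govern their combination $\otimes$ and marginalization $\downarrow$, but do not say what a valuation is. This paper asks which theories there are. We begin with the notation and with some cases that an answer has to take into account.

NOTATION

- A *frame* is a finite non-empty set. The frame of a set of variables is the product of their frames, and $\mathbf 1$ is the one-point frame.
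- $f:X\rightharpoonup Y$ denotes a partial function. For $S\subseteq X$, $1_S$ is the identity of $X$ restricted to $S$.
- $V\times W$ is the combination of two valuations on disjoint sets of variables.
- $d(n)$ is the number of free parameters of a valuation on a frame with $n$ elements.

EXAMPLE 1 In probability, a valuation on $X$ is a non-negative table, taken up to a positive factor. Tables are combined by multiplication and marginalized by summation. Here $d(n)=n-1$.

EXAMPLE 2 For belief functions [4], a valuation assigns masses to the non-empty subsets of $X$, again up to a factor, and combination is Dempster's rule. Here $d(n)=2^n-2$.

EXAMPLE 3 Replace each variable by $k$ copies, and take as valuations the non-negative tables on $X^k$, up to a factor. A distribution $p$ is represented by $p(x_1)\cdots p(x_k)$, and an uncertain distribution by the expectation of this product. The case $k=2$ is used in [5] to estimate variances. Here $d(n)=n^k-1$.

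EXAMPLE 4 For convex sets of probabilities, take the finitely generated cones of non-negative tables. The combination of two cones is generated by the products of their elements. The number of generators is unbounded on frames with three or more elements.

Examples 1 and 3 belong to a known family, since tables with values in any commutative semiring can be propagated locally [6, 7]. For such tables, loops can be handled by conditioning on a cutset. In their conclusions, the authors of [1] note that clustering is the only one of Pearl's methods for loops that passes directly to abstract valuations, and they leave conditioning open.

We consider theories that contain logic and chance, are finite-dimensional with continuous operations, and are cancellative (Definitions 1–3). Examples 1–3 are of this kind. For such theories we prove the following.

- Either $d(n)\ge c\,2^n/\sqrt n$ for some $c>0$ and infinitely many $n$, or inference reduces to sum-product propagation with a fixed number of copies of each variable. Conditioning, in the sense of Definition 4, is possible exactly in the second case (Proposition 9).
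- Expressing ignorance requires $d(n)\ge 2^n-2$ for every $n$, so belief functions do it at the least possible cost (Proposition 11).

The first result is a converse to the semiring construction. Earlier derivations of probability or belief functions, such as [8–11], start by attaching a value to each event and impose rules on these values. Freedman, Lovász and Schrijver [12] and Schrijver [13] characterize sum-products among numerical graph parameters through the ranks of certain matrices, so a linear structure is present from the outset. Here the parameters have no prescribed meaning, and both the linear structure and the algebra must be constructed.

Several tools come from elsewhere. Cancellation of mixtures goes back to Stone [14], although we do not assume that mixing a valuation with itself leaves it unchanged. The passage from cancellative semigroups on manifolds to Lie groups was studied by Brown and Houston [15], and the view of cumulants as additive coordinates by Mattner [16]. The decomposition in Section 4 is the standard one into cross-effects [17]. For set functions it is the Möbius transform [4, 18].

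The second section gives the definitions. The third finds coordinates in which the operations without evidence become polynomial. The fourth proves the dichotomy, and the fifth deals with ignorance.

## 2. THEORIES OF UNCERTAINTY

We assume that there are as many variables with each frame as needed, and that the set of valuations depends only on the frame. The axioms of [1] are, in brief:

**Axiom 1** Combination is commutative and associative.

**Axiom 2** $(V^{\downarrow J})^{\downarrow I}=V^{\downarrow I}$ for $I\subseteq J$.

**Axiom 3** $(V\otimes W)^{\downarrow I}=V\otimes W^{\downarrow I\cap J}$ for $V$ on the variables $I$ and $W$ on the variables $J$.

**Axiom 4** There is a valuation whose marginals are neutral for combination.

**Axiom 5** There is a valuation that absorbs all others, the contradiction.

**Axiom 6** The only valuations on $\mathbf 1$ are the neutral one, $e$, and the contradiction.

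A valuation $V$ is *consistent* if $V^{\downarrow\emptyset}=e$. By Axiom 6, this excludes only those whose marginal on $\mathbf 1$ is contradictory. We write $F(X)$ for the set of consistent valuations on $X$.

DEFINITION 1 *A theory is a system verifying Axioms 1–6 that contains logic and chance in the following sense.*

- *Logic. Each partial function $f:X\rightharpoonup Y$ sends valuations $V$ on $X$ to valuations $fV$ on $Y$, with*
$$\mathrm{id}\,V=V,\qquad g(fV)=(gf)V,\qquad fV\times gW=(f\times g)(V\times W).$$
*Under the canonical bijections of frames, $\times$ is associative and commutative with unit $e$. Moreover,*
$$(V_1\otimes\cdots\otimes V_m)^{\downarrow J}=f(V_1\times\cdots\times V_m),\tag{1}$$
*where $f$ is defined on the tuples of configurations that agree on shared variables, and returns the configuration of $J$.*
- *Chance. The probability distributions on $X$ are distinct elements of $F(X)$. On them, $\times$ is the independent product and total functions act by taking the image distribution.*

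The valuation $fV$ is what we know about $y$ after adding to $V$ the statement that $f(x)$ is defined and equals $y$. Total functions and products preserve consistency. If $W$ is consistent, the first projection sends $V\times W$ to $V\times e=V$.

Let $(f_\omega)$ be finitely many functions from $X$ to $Y$, and $p$ a distribution on the indices $\omega$. This *random function* acts on $V\in F(X)$ by applying $(\omega,x)\mapsto f_\omega(x)$ to $p\times V$. By Definition 1, the result depends only on the law of $f_\omega$, and the action respects compositions and products of independent random functions.

The *mixture* $tV\oplus(1-t)W$ is the image of $V\times W$ under the random function that returns the first coordinate with probability $t$, and the second otherwise.

DEFINITION 2 *A theory is finite-dimensional if each $F(X)$ is identified with a subset of $\mathbb R^{d(|X|)}$ with non-empty interior, in such a way that $(V,W)\mapsto V\times W$, the maps $V\mapsto fV$ for total $f$, and the inclusion of the distributions in $F(X)$ are continuous.*

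No regularity is required of the way in which the theory incorporates evidence.

DEFINITION 3 *A theory is cancellative if, for consistent valuations and $0<t<1$, the equality $tV\oplus(1-t)C=tW\oplus(1-t)C$ implies $V=W$.*

In Examples 1 and 2 mixtures are convex combinations, and in Example 4 they are Minkowski combinations of convex sets of distributions. Both can be cancelled. In Example 3, the marginal of a mixture on $r$ of the copies is $t^r$ times that of $V$, plus terms involving only $C$ and smaller marginals of $V$. Cancellation follows by induction on $r$.

It will be useful to record the failure of a partial function instead of discarding it. Put
$$H(X)=F(X\sqcup\{\bot\}).$$
We regard $F(X)$ as a subset of $H(X)$ and write $o$ for the point mass at $\bot$.

Let $\mathcal C(X,Y)$ be the cone of formal non-negative combinations $L=\sum l_f f$ of non-empty partial functions $X\rightharpoonup Y$, and put $|L|=\sum l_f$. Composition is bilinear, and the empty function is identified with $0$. If $|L|\le1$, then $L$ determines a random function: choose $f$ with probability $l_f$, choose the empty function otherwise, and send $\bot$ and all points outside the domain to $\bot$. Its action on $U\in H(X)$ is written $L\cdot U$. Then $L'\cdot(L\cdot U)=(L'L)\cdot U$ and $0\cdot U=o$.

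For $t_i\ge0$ with $\sum t_i\le1$, the mixture $t_1U_1\oplus\cdots\oplus t_mU_m$ is obtained from $U_1\times\cdots\times U_m$ by returning the $i$th coordinate with probability $t_i$, and $\bot$ otherwise. The empty mixture is $o$. Comparing laws of random functions gives three rules.

- **(M1)** Terms can be reordered, and terms of weight $0$ can be omitted.
- **(M2)** If $U=\bigoplus t_iU_i$, a term $sU$ in a mixture can be replaced by the terms $st_iU_i$.
- **(M3)** $L\cdot\bigoplus t_iU_i=\bigoplus t_i(L\cdot U_i)$.

In a cancellative theory, (M2) shows that a mixture is an injective function of each term with positive weight.

Finally, let $U\wedge U'\in H(X\times Y)$ be the image of $U\times U'$ under the function that sends all pairs containing $\bot$ to $\bot$. This product is associative and commutative with unit $e$, and $(f\cdot U)\wedge(g\cdot U')=(f\times g)\cdot(U\wedge U')$. For consistent $V_i$, equation (1) becomes
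$$(V_1\otimes\cdots\otimes V_m)^{\downarrow J}=\rho\big(f\cdot(V_1\wedge\cdots\wedge V_m)\big),\tag{2}$$
where $\rho$ is the partial function that deletes $\bot$.

## 3. LINEAR COORDINATES FOR VALUATIONS

In all the propositions that follow, the theory is finite-dimensional and cancellative.

PROPOSITION 1 There are abelian groups $A(X)$, injective maps $\kappa:H(X)\to A(X)$, and homomorphisms $A(L):A(X)\to A(Y)$ for $L\in\mathcal C(X,Y)$, such that
$$A(L'L)=A(L')A(L),\qquad A(\mathrm{id})=\mathrm{id},\qquad A(0)=0,$$
and $\kappa(L\cdot U)=A(L)\kappa(U)$ when $|L|\le1$. With the abbreviation $A(t)=A(t\,\mathrm{id})$,
$$\kappa\Big(\bigoplus t_iU_i\Big)=\sum A(t_i)\kappa(U_i).\tag{3}$$
The elements $A(a)\kappa(U)$, $a>0$, form a submonoid $G(X)$ that generates $A(X)$.

Proof Consider finite formal sums $\alpha=\sum(a_i,U_i)$ with $a_i>0$ and $U_i\in H(X)$. For $\varepsilon>0$ with $\varepsilon\sum a_i\le1$, put $\alpha(\varepsilon)=\bigoplus\varepsilon a_iU_i$.

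By (M2), $\alpha(t\varepsilon)$ is the one-term mixture $t\,\alpha(\varepsilon)$ for $0<t\le1$. Hence $\alpha(\varepsilon)=\beta(\varepsilon)$ holds for all permitted $\varepsilon$ or for none. Identify $\alpha$ and $\beta$ when it holds. For small $\varepsilon$,
$$(\alpha+\gamma)(\varepsilon)=\tfrac12\alpha(2\varepsilon)\oplus\tfrac12\gamma(2\varepsilon).$$
So $\alpha$ and $\beta$ are identified if and only if $\alpha+\gamma$ and $\beta+\gamma$ are. The classes therefore form a commutative monoid $G(X)$ with cancellation. Let $A(X)$ be its group of differences.

The class of $\alpha$ contains the single pair $(1/\varepsilon,\alpha(\varepsilon))$. Define
$$\kappa(U)=(1,U),\qquad A(L)(a,U)=\big(ac,(L/c)\cdot U\big),$$
for any $c>0$ with $c\ge|L|$. By (M2) this does not depend on $c$, and by (M3) it respects the identification. The stated identities follow directly. ■

We use three classical theorems. By invariance of domain, a continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is open. A locally compact Hausdorff group with continuous multiplication has continuous inversion [19]. A connected, locally Euclidean abelian topological group is the product of a real vector space and a torus [20].

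PROPOSITION 2 $A(X)$ is a real vector space of dimension $d(|X|+1)$. The map $\kappa$ is continuous and its image has non-empty interior. Each $A(L)$ is linear and depends continuously on $L$.

Proof Let $d=d(|X|+1)$, and let $H^\circ$ be the interior of $H(X)$ in $\mathbb R^d$. For $t>0$, a map $U\mapsto tU\oplus sC$ is continuous and injective. Its restriction to $H^\circ$ is thus an open embedding, and takes its values in $H^\circ$.

For $\alpha\in A(X)$ and $a>0$, consider the injective map
$$\varphi_{\alpha,a}:H^\circ\to A(X),\qquad \varphi_{\alpha,a}(U)=\alpha+A(a)\kappa(U).$$
These maps cover $A(X)$, even with $a=1$. Write $\beta-\alpha=(c,C)-(c',C')$ and fix a small $\varepsilon$. Then $\varphi_{\alpha,a}(U)=\varphi_{\beta,b}(U')$ if and only if
$$\varepsilon aU\oplus\varepsilon c'C'=\varepsilon bU'\oplus\varepsilon cC.$$
Both sides are open embeddings of $H^\circ$. So the maps $\varphi_{\alpha,a}$ are compatible charts, and they make $A(X)$ locally Euclidean of dimension $d$. Translations and the maps $A(a)$, $a>0$, permute the charts, so they are homeomorphisms.

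Fix $U_0\in H^\circ$. Any two points can be translated to points $(a,U)$ and $(a,U')$ of $G(X)$. Adding $(a,U_0)$ puts both in the chart $\varphi_{0,2a}$, so $A(X)$ is Hausdorff. The identities
$$\varphi_{\alpha,1}(U)+\varphi_{\beta,1}(U')=\varphi_{\alpha+\beta,2}\big(\tfrac12U\oplus\tfrac12U'\big),\qquad \kappa(U)=\varphi_{-\kappa(U_0),2}\big(\tfrac12U\oplus\tfrac12U_0\big)$$
show that addition is continuous and that $\kappa$ is continuous on all of $H(X)$. Hence $A(X)$ is a topological group.

The formula defining $A(L)$ shows that $A(L)\alpha$ is continuous in $L$, first for $\alpha\in G(X)$ and then for differences. In particular, $t\mapsto A(t)\alpha$ is a path from $0$ to $\alpha$. So $A(X)$ is connected, and is the product of a vector space and a torus. If $m\alpha=0$ for an integer $m\ge1$, this path stays in the finite subgroup annihilated by $m$, which forces $\alpha=0$. The torus is therefore trivial.

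Finally, $A(L)$ is additive and is continuous on the open set $\kappa(H^\circ)$. Hence it is linear. ■

PROPOSITION 3 $A(L)$ is a polynomial in the coefficients of $L$. There is a finite decomposition $A(X)=\bigoplus_{j\ge1}A_j(X)$, preserved by all the maps $A(L)$, such that $A(t)$ acts on $A_j(X)$ as multiplication by $t^j$.

Proof Let $Z=X\sqcup Y$. Let $u:X\to Z$ and $v:Y\to Z$ be the inclusions, with partial inverses $u'$ and $v'$. For $L\in\mathcal C(X,Y)$, put $E_L=\mathrm{id}+vLu'$. As $u'v=0$ and $v'u=0$,
$$E_LE_{L'}=E_{L+L'},\qquad v'E_Lu=L.$$
For each non-empty partial function $f$, the matrices $A(E_{sf})$, $s\ge0$, form a continuous one-parameter semigroup starting at the identity. So $A(E_{sf})=\exp(s\Gamma_f)$ for some matrix $\Gamma_f$.

Put $D_s=\mathrm{id}+s\,vv'$. By continuity $A(D_s)$ is invertible for small $s$. Since $D_sD_r=D_{s+r+sr}$, it is invertible for all $s\ge0$. Direct multiplication gives
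$$D_1E_{sf}=E_{2sf}D_1.$$
Hence $\Gamma_f$ is similar to $2\Gamma_f$, so it is nilpotent. It follows that
$$A(L)=A(v')\Big(\prod_f\exp(l_f\Gamma_f)\Big)A(u)$$
is a polynomial.

Write $A(t)=\sum_jt^j\pi_j$. From $A(st)=A(s)A(t)$, $A(1)=\mathrm{id}$ and $A(0)=0$, the $\pi_j$ are complementary projections and $\pi_0=0$. They commute with every $A(L)$ because $A(t)$ does. ■

Let $\kappa_j$ be the component of $\kappa$ in $A_j(X)$. Equation (3) now reads
$$\kappa_j\Big(\bigoplus t_iU_i\Big)=\sum t_i^{\,j}\kappa_j(U_i),$$
which is the rule for the $j$th cumulant of a weighted sum of independent random vectors. The restriction of $A(L)$ to $A_j(X)$ is homogeneous of degree $j$ in $L$. In particular, on $A_1(X)$ it is linear in $L$.

For $k\ge1$, let $\mathcal O_k(X)$ be the space of polynomials $q$ on $A(X)$ with $q(A(t)\alpha)=t^kq(\alpha)$. They have degree at most $k$, and they include the coordinates of $A_k(X)$.

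PROPOSITION 4 Let $g:H(X)\to\mathbb R$ and $k\ge1$. Assume that, for all $U_1,\dots,U_m$, the value $g(\bigoplus t_iU_i)$ is a homogeneous polynomial of degree $k$ in $(t_1,\dots,t_m)$. Then $g=q\circ\kappa$ for some $q\in\mathcal O_k(X)$.

Proof Extend $g$ to $G(X)$ by $g(a,U)=a^kg(U)$, which is well defined by homogeneity. For $\alpha_i\in G(X)$, the value $g(\sum A(t_i)\alpha_i)$ is a homogeneous polynomial of degree $k$ in the $t_i\ge0$. This has two consequences.

First, write $\Delta_\alpha g(\beta)=g(\alpha+\beta)-g(\beta)$. Then
$$\Delta_{\alpha_1}\cdots\Delta_{\alpha_{k+1}}g=0,$$
because this is an alternating sum over $t_1,\dots,t_{k+1}\in\{0,1\}$, and each monomial misses one of these variables.

Second, there is a non-empty open set $O\subseteq G(X)$ on which all the translates $g(\beta+\cdot)$, $\beta\in G(X)$, are continuous. Indeed, the curves $t\mapsto A(t)\alpha$, $\alpha\in G(X)$, start at $0$, so their tangent vectors at positive times span $A(X)$. Choose a basis among these vectors. The corresponding map $(t_i)\mapsto\sum A(t_i)\alpha_i$ restricts to a diffeomorphism onto an open set $O$, and each translate is a polynomial in the coordinates $t_i$.

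We show by induction on $m$ that a function on $G(X)$ with this second property, and with vanishing differences of order $m+1$, is a polynomial. For $m=0$ it is constant. In general,
$$D(\alpha_1,\dots,\alpha_m)=\Delta_{\alpha_1}\cdots\Delta_{\alpha_m}g(\beta)$$
does not depend on $\beta$. It is symmetric, and it is additive in each argument because $\Delta_{\alpha+\alpha'}=\Delta_\alpha+\Delta_{\alpha'}+\Delta_\alpha\Delta_{\alpha'}$. So it extends to a multi-additive function on $A(X)$. Being continuous on $O$ in each argument, it is multilinear. The induction hypothesis now applies to $g(\alpha)-D(\alpha,\dots,\alpha)/m!$.

Thus $g$ is the restriction of a polynomial $q$. The identity $q(A(t)\alpha)=t^kq(\alpha)$ holds on $O$, and hence everywhere. ■

PROPOSITION 5 For each $q\in\mathcal O_k(X\times Y)$ there are finitely many $q_i\in\mathcal O_k(X)$ and $q_i'\in\mathcal O_k(Y)$ such that
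$$q(\kappa(U\wedge U'))=\sum_iq_i(\kappa U)\,q_i'(\kappa U').$$
In particular, $\kappa(U\wedge U')$ is a polynomial in $\kappa(U)$ and $\kappa(U')$.

Proof Let $W=U_1\times\cdots\times U_m\times U'$. Let $f_i$ send $(x_1,\dots,x_m,y)$ to $(x_i,y)$ when neither coordinate is $\bot$, and leave it undefined otherwise. Then
$$\Big(\bigoplus t_iU_i\Big)\wedge U'=\Big(\sum t_if_i\Big)\cdot W.$$
By Proposition 3, applying $q\circ\kappa$ gives a homogeneous polynomial of degree $k$ in the $t_i$. By Proposition 4, $q(\kappa(U\wedge U'))$ belongs to $\mathcal O_k(X)$ as a function of $\kappa(U)$. The same argument applies to $U'$.

Choose a basis $(q_i)$ of $\mathcal O_k(X)$ and valuations $C_j$ with $q_i(\kappa C_j)=\delta_{ij}$. The formula holds with $q_i'(\kappa U')=q(\kappa(C_i\wedge U'))$. ■

## 4. CONDITIONING AND SUM-PRODUCT PROPAGATION

For $U\in H(X)$ and $S\subseteq X$, write $U|S=1_S\cdot U$. This is the effect of observing $S$, with the failure of the observation still recorded. In probability it is the unnormalized restriction to $S$. Pearl's method rests on the fact that these restrictions, for one-element sets $S$, determine the table.

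DEFINITION 4 *A theory admits conditioning of order $K$ if, on every frame $X$, each $U\in H(X)$ is determined by the valuations $U|S$ with $|S|\le K$.*

DEFINITION 5 *Let $K\ge1$, let $R$ be a finite-dimensional commutative real algebra with unit, and let $M$ assign continuously to each $V\in F(X)$ a table $M(V):X^K\to R$. These data form a sum-product representation for queries on $Y$ if there is a map $\mathrm{dec}_Y$ such that*
$$(V_1\otimes\cdots\otimes V_m)^{\downarrow J}=\mathrm{dec}_Y\Big(\big(M(V_1)\cdots M(V_m)\big)^{\downarrow J}\Big)$$
*for all consistent $V_1,\dots,V_m$ and all $J$ with frame $Y$. On the right, each variable is replaced by $K$ copies, the tables are multiplied pointwise, and the copies of the variables outside $J$ are summed out.*

We need some facts about Möbius transforms. Let $B$ assign vector spaces to frames and linear maps to partial functions. Assume that it preserves compositions and identities and sends empty functions to $0$, as $A$ does. For $b\in B(X)$ and $S\subseteq X$, define the *mass*
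$$b_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}B(1_T)b.$$
Since $1_S1_T=1_{S\cap T}$, inclusion–exclusion gives $b_\emptyset=0$ and
$$b=\sum_Sb_S,\qquad B(1_T)b_S=(B(1_T)b)_S=\begin{cases}b_S&\text{if }S\subseteq T,\\0&\text{otherwise.}\end{cases}\tag{4}$$
If $g$ is a partial injection defined on all of $S$, then $1_{g(T)}g=g1_T$ for $T\subseteq S$, so
$$(B(g)b)_{g(S)}=B(g)b_S.\tag{5}$$
Thus the maps $b\mapsto b_S$ are complementary projections, and their ranks depend only on $|S|$. For $B=A$, let $c_m$ be the rank when $|S|=m$.

PROPOSITION 6 We have $d(n+1)=\sum_{m=1}^nc_m\binom nm$. The theory admits conditioning of order $K$ if and only if $c_m=0$ for all $m>K$.

Proof The formula follows from Proposition 2 and the decomposition into masses. Conditioning of order $K$ means that the linear map $\alpha\mapsto(A(1_S)\alpha)_{|S|\le K}$ is injective on $\kappa(H(X))$. That set has non-empty interior, so this is equivalent to injectivity on $A(X)$. By (4), the kernel consists of the elements whose masses vanish on all sets of size at most $K$. ■

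The restrictions can then be recombined by a formula that is the same for all theories.

PROPOSITION 7 Assume conditioning of order $K$. For $U\in H(Z\times Y)$ and $S\subseteq Z$, let $U^S\in H(Y)$ be the projection of $U|(S\times Y)$ on $Y$. Then
$$\kappa(U^Z)=\sum_{|S|\le K}w_{|S|}\,\kappa(U^S),\qquad w_s=\sum_{r=0}^{K-s}(-1)^r\binom{|Z|-s}{r}.$$

Proof By (4) and Proposition 6, $\kappa(U^S)$ is a sum of fixed vectors indexed by the sets $Q\subseteq S\times Y$ with $|Q|\le K$. So the Möbius transform of $S\mapsto\kappa(U^S)$ vanishes on sets with more than $K$ elements. Therefore
$$\kappa(U^Z)=\sum_{|T|\le K}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\kappa(U^S).$$
Collecting the terms with the same $S$ gives the formula. ■

Here $Z$ is the frame of the cutset and $Y$ that of the query. Each subproblem allows at most $K$ configurations of the cutset, and the results are accumulated in a single vector. For $K=1$ all weights on one-element sets equal $1$, as in Pearl's rule.

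We next construct the algebra $R$.

PROPOSITION 8 Let $k,K\ge1$ and $\mathcal O(X)=\mathcal O_1(X)\oplus\cdots\oplus\mathcal O_k(X)$. Assume that for all $X$, $U\in H(X)$ and $q\in\mathcal O(X)$, the value $q(\kappa(U|T))$ is a polynomial of degree at most $K$ in the indicator vector of $T$. Then there are $R$ and $M$, with $K$ copies, that form a sum-product representation for queries on every $Y$ with $A_j(Y)=0$ for $j>k$.

Proof *Linearization of the product.* Let $B(X)$ be the dual of $\mathcal O(X)$, and let $\mu(U)\in B(X)$ be evaluation at $\kappa(U)$. These vectors span $B(X)$, and $\mu(o)=0$. By Propositions 3 and 5, there are linear maps $B(f)$ and bilinear products $\wedge$ with
$$B(f)\mu(U)=\mu(f\cdot U),\qquad \mu(U)\wedge\mu(U')=\mu(U\wedge U').$$
The identities of Section 2 for partial functions and $\wedge$ pass to $B$ by linearity. The hypothesis gives $b_S=0$ whenever $|S|>K$.

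If $Q\subseteq X\times X'$ has projections $S$ and $S'$, then
$$(b\wedge b')_Q=(b_S\wedge b'_{S'})_Q.\tag{6}$$
To see this, expand $b\wedge b'$ into terms $b_T\wedge b'_{T'}$. Applying $B(1_{S\times S'})$ does not change the mass on $Q$, and it kills a term unless $T\subseteq S$ and $T'\subseteq S'$. On the other hand, the term is fixed by $B(1_{T\times T'})$, so it has no mass on $Q$ unless $Q\subseteq T\times T'$. Only $(T,T')=(S,S')$ remains.

*The algebra.* Regard each partition $\lambda$ of $\{1,\dots,K\}$ as a frame whose elements are its blocks. Put
$$R_\lambda=\{b\in B(\lambda):b=b_\lambda\},\qquad R=\bigoplus_\lambda R_\lambda.$$
A tuple $x\in X^K$ has a set of entries $S(x)$ and a partition $\lambda(x)$ given by equality of entries. It induces a bijection $\bar x:\lambda(x)\to S(x)$, whose inverse is a partial function on $X$. Define
$$b[x]=B(\bar x^{-1})\,b_{S(x)}\in R_{\lambda(x)}.$$
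By (5), $(B(g)b)[gx]=b[x]$ for every partial injection $g$ defined on $S(x)$.

Let $\iota_\lambda\in\lambda^K$ send each index to its block. Then $r[\iota_\lambda]=r$ for $r\in R_\lambda$. For $r\in R_\lambda$ and $s\in R_\nu$, define
$$rs=(r\wedge s)[(\iota_\lambda,\iota_\nu)],$$
and extend bilinearly. Applying (6), and then the partial injection $\bar x^{-1}\times\bar y^{-1}$, gives
$$(b\wedge b')[(x,y)]=b[x]\;b'[y].\tag{7}$$
By (7), for $t\in R_\xi$ both $(rs)t$ and $r(st)$ equal $(r\wedge s\wedge t)[(\iota_\lambda,\iota_\nu,\iota_\xi)]$. In the same way, commutativity of $\wedge$ makes $R$ commutative, and $\mu(e)$ gives its unit. Set $M(V)(x)=\mu(V)[x]$, which is continuous in $V$.

*Decoding.* For $b\in B(X)$ and $f:X\rightharpoonup Y$, consider the table
$$T(y)=\sum_{x\in X^K:\ f(x_r)=y_r\ \text{for all } r}b[x],\qquad y\in Y^K.$$
Its component $T^\lambda(y)\in R_\lambda$ collects the tuples with $\lambda(x)=\lambda$. It vanishes unless $y$ is constant on the blocks of $\lambda$. In that case $y$ induces a function $y/\lambda:\lambda\to Y$, and each of these tuples satisfies
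$$B(y/\lambda)\,b[x]=B(f)\,b_{S(x)}.$$

Let $\sigma(m)$ be the number of surjections from a $K$-element set onto an $m$-element set. Each non-empty $S$ with $|S|\le K$ equals $S(x)$ for exactly $\sigma(|S|)$ tuples. Also, $B(f)b_S=0$ unless $f$ is defined on all of $S$. Hence
$$B(f)b=\sum_{\lambda}\frac1{\sigma(|\lambda|)}\sum_{y}B(y/\lambda)\,T^\lambda(y),\tag{8}$$
where $y$ runs over the tuples that are constant on the blocks of $\lambda$. The right side depends only on $T$.

Now take $b=\mu(V_1)\wedge\cdots\wedge\mu(V_m)$ and the function $f$ of (1). By (7),
$$T=\big(M(V_1)\cdots M(V_m)\big)^{\downarrow J}.$$
By (8), $T$ determines $\mu(U)$ for $U=f\cdot(V_1\wedge\cdots\wedge V_m)$. If $A_j(Y)=0$ for $j>k$, then $\mu(U)$ determines $\kappa(U)$ and hence $U$. The required valuation is $\rho U$, by (2). ■

PROPOSITION 9 (Main theorem) For a finite-dimensional cancellative theory, the following are equivalent.

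1. $d(n)=o(2^n/\sqrt n)$.
2. $d$ is a polynomial.
3. The theory admits conditioning of some finite order.
4. There is a single choice of $K$, $R$ and $M$ that is a sum-product representation for queries on all frames.

Proof By Proposition 6, statement 3 says that only finitely many $c_m$ are non-zero. This implies 2, and 2 implies 1. If $c_m\ne0$, then
$$d(2m+1)\ge\binom{2m}m\ge\frac{4^m}{2\sqrt m}.$$
So 1 implies 3.

Assume conditioning of order $K_0$. By (4), each $A(X)$ is spanned by images of spaces $A(S)$ with $|S|\le K_0$. These maps preserve the grading, so there is one $k$ with $A_j(X)=0$ for all $X$ and all $j>k$. Moreover,
$$\kappa(U|T)=\sum_{S\subseteq T}\kappa(U)_S$$
has degree at most $K_0$ in the indicator vector of $T$, and each $q\in\mathcal O(X)$ has degree at most $k$. Proposition 8, with $K=kK_0$, gives 4.

Finally, assume 4. Taking one valuation and querying all its variables shows that $M$ is injective on $F(X)$. It is also continuous, so invariance of domain gives $d(n)\le n^K\dim R$. This implies 1. ■

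When these conditions hold, every algorithm for sum-products over commutative semirings applies to the encoded network. This includes junction trees and loop cutset conditioning. The graph is unchanged, and the size of each frame is raised to the power $K$.

EXAMPLE 5 The $o$ in statement 1 cannot be replaced by $O$. Let $T_X$ be the space of vectors on $X$ with sum zero. Take as non-contradictory valuations the pairs $(p,u)$, where $p$ is a distribution and $u$ has a component $u_m$ in the exterior power $\Lambda^mT_X$ for each $m=2,4,8,\dots$. Distributions correspond to $u=0$.

A non-negative matrix $P$, and in particular a partial function, acts as follows. If $Pp=0$, the result is the contradiction. Otherwise $p$ is sent to the normalization of $Pp$, and $u$ is transported by the derivative of this map at $p$. The product of $(p,u)$ and $(p',u')$ consists of $p\times p'$ and the sum of the images of $u$ and $u'$ under $v\mapsto v\times p'$ and $v\mapsto p\times v$. This is the usual first-order propagation of error bars [21], with exterior powers in place of covariances.

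Define combination and marginalization by (1). The chain rule gives Definition 1 and the axioms, with the uniform distribution as neutral element. A mixture has components $t^mu_m+(1-t)^mu_m'$, so the theory is cancellative. Its dimension is
$$d(n)=n-1+\sum_{m=2,4,8,\dots}\binom{n-1}m=O(2^n/\sqrt n),$$
since at most two powers of $2$ lie between $n/4$ and $3n/4$. It is not a polynomial.

## 5. IGNORANCE AND BELIEF FUNCTIONS

Total ignorance should not depend on how finely the alternatives are described [4, 22]. We use the following form of this requirement.

DEFINITION 6 *A theory expresses ignorance if there are valuations $N_X\in F(X)$ such that $N_X\times N_Y=N_{X\times Y}$, and $fN_X=N_Y$ for every surjection $f:X\to Y$.*

Examples 2 and 4 express ignorance.

On each frame $X$ with at least two elements, choose one element to play the role of $\bot$. Then $F(X)=H(X\setminus\{\bot\})$, and we write $a(V)=\kappa_1(V)$ in these coordinates. On one-point frames put $a=0$.

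PROPOSITION 10 For each function $h:X\times Y\to Z$, the vector $a(h(V\times W))$ is a bi-affine function of $a(V)$ and $a(W)$. In particular, $a(fV)$ is affine in $a(V)$ for total $f$.

Proof Fix $W$ and put $\psi(V)=a(h(V\times W))$. Let $V=\bigoplus t_iV_i$ and $t_0=1-\sum t_i$. Then
$$h(V\times W)=\Big(\sum_{i\ge0}t_if_i\Big)\cdot(V_1\times\cdots\times V_m\times W).$$
Here $f_i(x_1,\dots,x_m,y)=h(x_i,y)$ with $x_0=\bot$, and $f_i$ is undefined where this value is $\bot$. Since $A(L)$ is linear in $L$ on $A_1$,
$$\psi(V)-\psi(o)=\sum_{i\ge1}t_i\big(\psi(V_i)-\psi(o)\big).$$
By Proposition 4 with $k=1$, $\psi-\psi(o)$ is linear in $a(V)$. The same holds for $W$, and interpolation as in Proposition 5 gives a bi-affine formula. ■

PROPOSITION 11 If a finite-dimensional cancellative theory expresses ignorance, then $d(n)\ge2^n-2$ for all $n$. If equality holds for all $n$, each $V\in F(X)$ is determined by real masses $m_V(S)$, $\emptyset\ne S\subseteq X$, with sum one, and
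$$m_{h(V\times W)}(Q)=\sum_{h(S\times T)=Q}m_V(S)\,m_W(T)$$
for every total function $h$. All non-negative mass assignments with sum one occur.

Proof On the frame $\{0,1\}$, take $\bot=0$. Let $\delta_0,\delta_1$ be the point masses and $N=N_{\{0,1\}}$. Since $\tfrac12\delta_1\oplus\tfrac12\delta_1=\delta_1$, equation (3) gives $\kappa_j(\delta_1)=0$ for $j>1$. By injectivity of $\kappa$, $a(\delta_1)\ne0=a(\delta_0)$.

Suppose $a(N)=\theta\,a(\delta_1)$ for a real $\theta$. Negation fixes $N$, so Proposition 10 gives $\theta=1-\theta$. Conjunction sends $N\times N$ to $N$, so $\theta^2=\theta$. These equations are incompatible. Hence there is an affine function $\beta$ equal to $1$ at $a(\delta_1)$, and to $0$ at $a(\delta_0)$ and $a(N)$.

For $\emptyset\ne S\subseteq X$, regard $N_S$ as a valuation on $X$. Let $\chi_T:X\to\{0,1\}$ be the indicator of $T$. The function $\beta(a(\chi_TV))$ is affine in $a(V)$. At $V=N_S$ it equals $1$ if $S\subseteq T$, and $0$ otherwise. The inclusion matrix of the non-empty subsets is invertible, so the $2^n-1$ points $a(N_S)$ are affinely independent. This proves the inequality.

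If equality holds, then $A=A_1$ on every frame and these points form an affine basis. Let $m_V(S)$ be the barycentric coordinates of $a(V)$. They determine $V$ because $a=\kappa$ is injective. The formula follows from Proposition 10 and $h(N_S\times N_T)=N_{h(S\times T)}$. Mixtures of the $N_S$ give all non-negative assignments. ■

Call a theory *Bayesian* if the action of a random function depends only on its matrix of conditional probabilities. Examples 1, 3, 4 and 5 are Bayesian. Belief functions are not: negating a vacuous bit with probability $\tfrac12$ leaves it vacuous, whereas replacing it by a fair coin does not. For Bayesian theories, no bound on the growth of $d$ is needed once the frame of the query is fixed.

PROPOSITION 12 A finite-dimensional cancellative Bayesian theory has, for each frame $Y$, a sum-product representation for queries on $Y$. It does not express ignorance.

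Proof After division by $|X|$, the elements $1_T$ and $\sum_{x\in T}1_{\{x\}}$ of $\mathcal C(X,X)$ define random functions with the same matrix. Therefore
$$A(1_T)=A\Big(\sum_{x\in T}1_{\{x\}}\Big).$$
For $q\in\mathcal O_j(X)$, the value $q(A(L)\alpha)$ is a homogeneous polynomial of degree $j$ in $L$. So the hypothesis of Proposition 8 holds with $K=k$, for every $k$. Choose $k$ so that $A_j(Y)=0$ for $j>k$.

Taking $T=X$ and restricting to $A_1(X)$ expresses the identity as $\sum_xA(1_{\{x\}})$. Hence $\dim A_1(X)\le|X|\dim A_1(\mathbf 1)$. This is incompatible with the exponential number of affinely independent points found in the proof of Proposition 11. ■

## 6. CONCLUSIONS

For finite-dimensional cancellative theories containing logic and chance, the conditioning problem raised in [1] has an exact answer. Conditioning of finite order is possible if and only if the number of parameters is polynomial in the size of the frame, and then all inference reduces to sum-product propagation. Every other such theory needs order $2^n/\sqrt n$ parameters for infinitely many $n$. In particular, within this class no change of representation or of combination rule can express ignorance with fewer parameters than belief functions.

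The hypotheses leave out some familiar theories. Possibility theory does not contain chance, and convex sets of probabilities are not finite-dimensional. Example 4 is Bayesian and cancellative and expresses ignorance, so finite dimension cannot be dropped from Proposition 12. Cancellation is assumed here, not derived.

We have not bounded the cost of encoding and decoding, although each of these maps depends only on a single frame. In the case of equality, Proposition 11 determines products and images under total functions, but makes no claim about the rule for evidence. It also remains to decide which theories admit Pearl's third method for loops, Monte Carlo simulation, since the entries of the tables $M(V)$ need not be non-negative numbers.
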